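# ON THE FISHER INFORMATION OF A KERNEL DENSITY ESTIMATOR

Claude

*Autonomous unpublished manuscript*

**Abstract.** The kernel plug-in estimator of Fisher information is considered, with the integral truncated to growing cubes or not truncated at all. The kernel is a bounded density with finite information that satisfies a moment condition. For every density on $\mathbb R^d$ with finite information and every vanishing bandwidth sequence, the estimator is almost surely equivalent to the true information plus an explicit nonrandom term. This yields a necessary and sufficient condition for consistency. It also yields a data-driven bandwidth with which the untruncated estimator is strongly consistent for all densities. Under further smoothness, moment and bandwidth assumptions, the order of convergence and a criterion for asymptotic normality are found for the untruncated estimator.

*2010 Mathematics Subject Classification.* 62G07, 62G20, 60F15.

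*Key words and phrases.* Fisher information, plug-in estimator, truncation, universal consistency, shot noise, occupancy.

## 1. Introduction

The Fisher information $I(f)=\int|\nabla f|^2/f$ is a basic example of an unbounded functional of a density. Its kernel plug-in estimator was introduced in [1] and studied further in [2–4]. These works integrate over a finite interval $[-s_n,s_n]$. Their conditions are sufficient ones, and they tie $s_n$ to a lower bound for $f$ or to an upper bound for the score.

In [3], E. Nadaraya and G. Sokhadze placed this truncation in a general scheme. They split the error into a linear term and a remainder, bound the remainder through $\sup_{|x|\le s_n}1/f(x)$, and choose $s_n$ to make the bound small. The best error bounds known to us for the estimator are those of [4]. Consistent estimators that need no lower bound for $f$ have been built by other devices [5–7]. Related minimax problems, for Gaussian-smoothed densities and for regularized score estimators, are treated in [8, 9].

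We ask what the estimator converges to when $s_n$ is left free, and in particular when $s_n=\infty$. Let $X,X_1,X_2,\dots$ be independent vectors in $\mathbb R^d$ with density $f$. Let $h=h_n\to0$, $s_n\to\infty$ and $D_n=[-s_n,s_n]^d$. As in [3], the same bandwidth serves for the density and its derivatives:

$$\widehat f_n(x)=\frac1{nh^d}\sum_{i=1}^nK\Big(\frac{x-X_i}{h}\Big),\qquad \widehat I_n=\int_{D_n}\frac{|\nabla\widehat f_n|^2}{\widehat f_n}\,dx. \tag{1}$$

Define

$$a(t)=\int|\nabla K|^2e^{-tK}du,\qquad b(t)=\int(1-e^{-tK})\,du,\qquad \varphi(\lambda)=\int_0^\infty a(t)e^{-\lambda b(t)}dt,$$

$$B_n=B_n(h)=\frac1{h^2}\int_{D_n}f(x)\,\varphi\big(nh^df(x)\big)\,dx. \tag{2}$$

Our main result (Theorem 2) is that

$$\frac{\widehat I_n}{I(f)+B_n}\longrightarrow1\quad\text{with probability 1} \tag{3}$$

for every $f$ with $I(f)<\infty$. The kernel must satisfy **(k1)** and **(k2)** below with $q=2$, as the normal kernel and all compactly supported $C^2$ densities do. No relation among $n$, $h$ and $s_n$ is required.

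For such kernels, (3) settles the question of consistency. The estimator is consistent for all densities if and only if $s_n^d=o(nh^{d+2})$ (Theorem 3). Without truncation, no vanishing nonrandom bandwidth suits all densities, but a bandwidth computed from the number of occupied cells does (Theorem 4). Section 5 treats the untruncated estimator under stronger assumptions. We do not claim that the rates found there are minimax.

That sparse regions create a Poisson-type bias is known for Kullback–Leibler loss and for entropy under specified tails [10–12]. A tail criterion for consistency of a nearest neighbour entropy estimator is given in [13]. We also use the familiar ideas of local Poisson approximation [14], occupancy counts [15] and self-bounding functions [16].

## 2. Notation and Conditions

For a density $g$ with $\sqrt g\in W^{1,2}(\mathbb R^d)$, put $I_D(g)=\int_D|\nabla g|^2/g$ and $I=I_{\mathbb R^d}$. For other densities $I(g)=\infty$. The gradient of a Sobolev function vanishes almost everywhere on the zero set of that function, and we put $0/0=0$. Write $\theta_h(x)=h^{-d}\theta(x/h)$ and

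$$f_n=E\widehat f_n=K_h*f,\quad \ell=\frac{\nabla f}f,\quad \rho=\frac{\nabla K}K,\quad J=K|\rho|^2,\quad \omega=K+J,\quad\kappa=\sup K.$$

Let $q\ge2$. The following conditions are used.

**(f1)** $f^{1/q}\in W^{1,q}(\mathbb R^d)$; equivalently, $f\in W^{1,1}$ and $E|\ell(X)|^q<\infty$.

**(f2)** $\sqrt f\in W^{2,2}(\mathbb R^d)$ (in Section 5 only).

**(k1)** $K$ is a bounded probability density and $I(K)<\infty$.

**(k2)** $\int|u|^q\omega(u)\,du<\infty$.

**(h)** $h_n\to0$ and $s_n\to\infty$; the value $s_n=\infty$ is allowed.

For $q=2$, condition **(f1)** says only that $I(f)<\infty$. A compactly supported $C^2$ density satisfies $|\nabla K|^2\le CK$, and hence **(k1)** and **(k2)** for all $q$.

We write $\xi_n=\widetilde o(c_n)$ if $P\{|\xi_n|>\varepsilon c_n\}=O(n^{-p})$ for all $\varepsilon,p>0$. This implies $\xi_n/c_n\to0$ almost surely. The letters $c,C$ denote positive constants.

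The function $b$ is increasing and concave, with $b(0)=0$ and $b'(0)=1$. Also $\int_0^\infty a(t)\,dt=I(K)$. So $\varphi$ is positive and continuous, and $\varphi(0)=I(K)$. The substitution $t\mapsto t/\lambda$ on $[0,1]$ shows that $\lambda\varphi(\lambda)\to\int|\nabla K|^2$ as $\lambda\to\infty$. Therefore, with constants depending only on $K$,

$$\Phi(\lambda):=\lambda\varphi(\lambda)\asymp\min(1,\lambda),\qquad B_n\asymp\frac1{h^2}\int_{D_n}\min\Big\{f,\frac1{nh^d}\Big\}dx. \tag{4}$$

The quantity $\Phi(\lambda)$ is the mean Fisher information per unit volume of Poisson shot noise with intensity $\lambda$ and pulse $K$. Restricting the integral in (4) to a fixed cube, we get for large $n$

$$B_n\ge c\min\{h^{-2},(nh^{d+2})^{-1}\},\qquad m_n:=nh^2(B_n+h^{q-2})\ge c\,n^{d/(d+q)}. \tag{5}$$

Let $K_i,\rho_i,J_i$ be the functions $K,\rho,J$ evaluated at $(x-X_i)/h$. Put

$$d\nu=h^{-d}dx,\quad \lambda=nh^df(x),\quad S=\sum_iK_i,\quad v=\frac{EK_1\rho_1}{EK_1}=h\frac{\nabla f_n}{f_n},\quad r=\frac1S\Big|\sum_iK_i(\rho_i-v)\Big|^2.$$

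Then $\int K_i\,d\nu=1$, $\int J_i\,d\nu=I(K)$ and $nh^2B_n=\int_{D_n}\Phi(\lambda)\,d\nu$. The Cauchy–Schwarz inequality gives

$$nh^2I_D(\widehat f_n)\le\sum_i\int_DJ_i\,d\nu,\qquad h^2I_D(f_n)\le\int_DJ_h*f\,dx,\qquad I(f_n)\le I(f). \tag{6}$$

Expanding the square in $r$, we obtain the decomposition of [3] with an exact remainder:

$$\widehat I_n-I_{D_n}(f_n)=\frac1n\sum_{i=1}^n(Z_i-EZ_i)+R_n, \tag{7}$$

$$Z_i=\frac1{h^2}\int_{D_n}K_i\big(2v\cdot\rho_i-|v|^2\big)d\nu,\qquad R_n=\frac1{nh^2}\int_{D_n}r\,d\nu.$$

## 3. Remainder Estimation

In this section **(f1)**, **(k1)**, **(k2)** and **(h)** are assumed. Our aim is to show that $R_n$ is close to $B_n$.

**Regular points.** Fix $0<\delta<1/2$ and put

$$\Theta(x)=\int\omega(u)|f(x-hu)-f(x)|\,du,\qquad \mathcal G=\{x: f(x)>0,\ \Theta(x)\le\delta f(x)\}.$$

We first show that

$$\beta:=\int_{\mathcal G^c}(f+\omega_h*f)\,dx=o(h^q). \tag{8}$$

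Let $g=f^{1/q}$ and $e_h(x)=h^{-q}\int\omega(u)|g(x-hu)-g(x)|^qdu$. By **(f1)** and **(k2)**, $e_h$ converges in $L^1$ to $e=\int\omega(u)|u\cdot\nabla g|^qdu$, and $e=0$ almost everywhere on $\{f=0\}$.

For $y,z\ge0$ and $\tau>0$ we have $|y^q-z^q|\le\tau z^q+C_\tau|y-z|^q$. With $\tau$ small this gives $\Theta\le\delta f/2+Ch^qe_h$. Outside $\mathcal G$ we have $\delta f\le\Theta$, so there both $f$ and $\Theta$ are at most $Ch^qe_h$. Hence $\beta\le Ch^q\int_{\mathcal G^c}e_h$. In particular $\int_{\mathcal G^c}f\to0$. By absolute continuity $\int_{\mathcal G^c}e\to0$, and (8) follows. The argument applies to any weight $\omega\ge0$ with $\int(1+|u|^q)\omega<\infty$.

If $x\in\mathcal G$ and $|\theta|\le c\,\omega$, then

$$\Big|nE\,\theta\Big(\frac{x-X}h\Big)-\lambda\int\theta(u)\,du\Big|\le c\,\delta\lambda. \tag{9}$$

Take $\theta=K$ and $\theta=\nabla K$, noting that $|\nabla K|\le\omega/2$. We get $\lambda/2\le ES\le2\lambda$ and $|v|\le\delta$ on $\mathcal G$.

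**The mean at a regular point.** Let $\varepsilon>0$. We show that for $\delta$ small and $n$ large, depending only on $K$ and $\varepsilon$,

$$|Er-\Phi(\lambda)|\le\varepsilon\min(1,\lambda)\quad\text{on }\mathcal G. \tag{10}$$

Put $\xi_i=K_i(\rho_i-v)$, so that $E\xi_i=0$, and let $\Xi=\sum\xi_i$. For $T\ge1$,

$$r=\int_0^T|\Xi|^2e^{-tS}dt+re^{-TS}.$$

Let $z_t=E(1-e^{-tK_1})$ and $c_T=b(T)/T$. Suppose that $\delta\le c_T/2$ and $n\ge4$. By (9) and the concavity of $b$,

$$|nz_t-\lambda b(t)|\le\delta\lambda t,\qquad nz_t\ge\lambda b(t)/2\ge c_T\lambda t/2\qquad(0\le t\le T). \tag{11}$$

Set $\tau_T=\int Je^{-TK}du=\int_T^\infty a(t)\,dt$. Since $r\le2\sum(J_i+\delta^2K_i)$, we have

$$Ere^{-TS}\le2\lambda(\tau_T+\delta+2\delta^2)(1-z_T)^{n-1}\le C(\tau_T+\delta)\lambda e^{-\lambda b(1)/4}.$$

Also $\lambda\int_T^\infty ae^{-\lambda b}dt\le\tau_T\lambda e^{-\lambda b(1)}$. Both quantities are at most $C(\tau_T+\delta)\min(1,\lambda)$, with $C$ independent of $T$.

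For $t\le T$, independence gives

$$E|\Xi|^2e^{-tS}=nE\big(|\xi_1|^2e^{-tK_1}\big)(1-z_t)^{n-1}+n(n-1)\big|E\xi_1e^{-tK_1}\big|^2(1-z_t)^{n-2}.$$

In the first term, $nE(|\xi_1|^2e^{-tK_1})=\lambda(a(t)+O(\delta))$ by (9). The elementary bound $|(1-z)^{n-1}-e^{-nz}|\le Cn^{-1}e^{-nz/2}$ for $0\le z\le1$, together with (11), gives

$$|(1-z_t)^{n-1}-e^{-\lambda b(t)}|\le C_T(\delta+n^{-1})e^{-c_T\lambda t/4}.$$

In the second term, $E\xi_1e^{-tK_1}=-E\xi_1(1-e^{-tK_1})$. The function $(1-e^{-tK})\nabla K$ is the gradient of a $W^{1,1}$ function, so its integral is zero. It is bounded by $t\kappa\omega$. Hence (9) and $|v|\le\delta$ give $n|E\xi_1e^{-tK_1}|\le C\delta\lambda t$, and the second term is at most $C\delta^2\lambda^2t^2e^{-c_T\lambda t/4}$. Altogether,

$$\big|E|\Xi|^2e^{-tS}-\lambda a(t)e^{-\lambda b(t)}\big|\le C_T(\delta+n^{-1})\lambda e^{-c_T\lambda t/8}.$$

The integral of the right side over $[0,T]$ is at most $C_T(\delta+n^{-1})\min(1,\lambda)$. Choosing first $T$, and then $\delta$ and $n$, we obtain (10).

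To control deviations from the mean we need three known tools.

**Burkholder's and Stein's inequalities** [17, 18]. Let $p\ge2$, and let $E_i$ be the conditional expectations of a filtration. Then $\|\sum d_i\|_p\le C_p\|(\sum d_i^2)^{1/2}\|_p$ for martingale differences $d_i$. Also $\|(\sum(E_iy_i)^2)^{1/2}\|_p\le C_p\|(\sum y_i^2)^{1/2}\|_p$ for arbitrary random variables $y_i$.

Let $F\ge0$ and $F^{(i)}$ be bounded functions of the sample, where $F^{(i)}$ does not depend on $X_i$. The martingale differences of $F$ equal $(E_i-E_{i-1})(F-F^{(i)})$. Suppose that $\sum(F-F^{(i)})^2\le c(F+V)$, where $EF\le m$, $\|V\|_p\le m$ and $m\ge1$. Then $y=\|F-EF\|_p$ satisfies $y\le C(y+2m)^{1/2}$, so

$$\|F-EF\|_p\le C(p,c)\sqrt m. \tag{12}$$

**Talagrand's inequality** (in the form of [19]). Let $\zeta_i$ be centred i.i.d. elements of a separable Hilbert space. Suppose that $\|\zeta_i\|\le c$ and $\sum E\langle g,\zeta_i\rangle^2\le c^2$ whenever $\|g\|\le1$. Then for $t\ge1$,

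$$P\Big\{\Big\|\sum\zeta_i\Big\|>2E\Big\|\sum\zeta_i\Big\|+3ct\Big\}\le e^{-t}.$$

**Bernstein's inequality** [16]. If the $W_i$ are independent and $|W_i|\le c$, then

$$P\Big\{\Big|\sum(W_i-EW_i)\Big|>t\Big\}\le2\exp\Big\{-\frac{t^2}{2\sum EW_i^2+2ct}\Big\}.$$

If moreover $W_i\ge0$, it follows that

$$P\Big\{\sum W_i>2\sum EW_i+ct\Big\}\le2e^{-t/4}. \tag{13}$$

**Concentration on the regular set.** Let $A\subset\mathcal G$ be a Borel set and let $m\ge\max\{1,\int_A\min(1,\lambda)\,d\nu\}$. We show that for $\delta$ small and $n$ large, depending only on $K$ and $\varepsilon$,

$$P\Big\{\Big|\int_A(r-\Phi(\lambda))\,d\nu\Big|>\varepsilon m\Big\}\le C(K,\varepsilon,p)\,m^{-p}\quad\text{for every }p>0. \tag{14}$$

For vector functions $w_i(x)$ put $Q(w)=\int_AS^{-1}|\sum K_iw_i|^2d\nu$. Then $\sqrt Q$ is a seminorm in $w$, and $Q(\rho-v)=\int_Ar\,d\nu$.

Fix $\eta\in(0,1/2)$ and choose $M$ with $\int_{|\rho|>M}J\le\eta$. Take $\delta\le\eta$ so small, and $n$ so large, that (10) holds with $\eta$ in place of $\varepsilon$. Put

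$$\rho''=\rho\,\mathbf 1_{\{|\rho|>M\}},\quad v''=\frac{EK_1\rho_1''}{EK_1},\quad w_i''=\rho_i''-v'',\quad w_i'=\rho_i-v-w_i'',\quad J_i''=K_i|w_i''|^2.$$

Then $|w_i'|\le2M$ and $EK_iw_i''=0$. By (9), $nEK_1|\rho_1''|^2\le2\eta\lambda$ on $A$, and so $|v''|^2\le4\eta$ there. Consequently,

$$nEJ_1''\le2\eta\lambda\ \text{ on }A,\qquad\int_AJ_i''\,d\nu\le10\eta. \tag{15}$$

*Step 1: the small part $Q''=Q(w'')$.* In this step the constants depend only on $K$. Let $A_1=A\cap\{\lambda>1\}$, so that $\nu(A_1)\le m$. Divide the indices into two groups $\mathcal N_1,\mathcal N_2$, each of size at least $n/3$. Put $S_k=\sum_{i\in\mathcal N_k}K_i$, so that $ES_k\ge\lambda/6$. For $k=1,2$ define

$$\Lambda_k=(A\setminus A_1)\cup\{x\in A_1:S_k<\lambda/12\},\qquad Y_k=\int_{A_1}\frac{(S_k-ES_k)^2}{\lambda}\,d\nu,$$

and let $Y_0=\int_{A_1}(\eta\lambda)^{-1}|\sum K_iw_i''|^2d\nu$.

The integrand of $Q''$ never exceeds $\sum J_i''$. Outside $\Lambda_1\cap\Lambda_2$ we have $x\in A_1$ and $S\ge\lambda/12$. Therefore

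$$Q''\le12\eta Y_0+\sum_{i\in\mathcal N_1}\int_{\Lambda_2}J_i''\,d\nu+\sum_{i\in\mathcal N_2}\int_{\Lambda_1}J_i''\,d\nu,\qquad \int_{\Lambda_k}\lambda\,d\nu\le m+144Y_k. \tag{16}$$

Each of $Y_0,Y_1,Y_2$ is the squared norm of a sum of centred i.i.d. elements $\zeta_i$ of $L^2(A_1,\nu)$. For $Y_0$ we have $\zeta_i=K_iw_i''/\sqrt{\eta\lambda}$. By (15), $\|\zeta_i\|^2\le10\kappa$ and $EY_0\le2\kappa m$. For $\|g\|\le1$, the Cauchy–Schwarz inequality gives

$$\sum_iE\langle g,\zeta_i\rangle^2\le10\int_{A_1}|g|^2\frac{ES}\lambda\,d\nu\le20.$$

For $Y_1$ and $Y_2$ we have $\zeta_i=(K_i-EK_i)/\sqrt\lambda$, and the corresponding three bounds are $4\kappa$, $2\kappa m$ and $2$. Talagrand's inequality with $t=\sqrt m$ now gives $P\{Y_k>Cm\}\le e^{-\sqrt m}$ for $k=0,1,2$.

Condition on the second group of observations. The terms of the first sum in (16) are then independent and lie in $[0,10\eta]$. Their means add up to at most $2\eta(m+144Y_2)$. Apply (13) with $t=m$, and treat the second sum in the same way. We obtain

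$$EQ''\le C\eta m,\qquad P\{Q''>C\eta m\}\le Ce^{-\sqrt m/4}. \tag{17}$$

*Step 2: the bounded part $Q'=Q(w')$.* By (10), (17) and the triangle inequality, $EQ'\le Cm$. A superscript $(i)$ will mean that the $i$-th observation is deleted. Let $\bar w=S^{-1}\sum K_jw_j'$. Then

$$S|\bar w|^2-S^{(i)}|\bar w^{(i)}|^2=K_i\big(2w_i'\cdot\bar w-|\bar w|^2\big)-S^{(i)}|\bar w-\bar w^{(i)}|^2,$$

and $\bar w-\bar w^{(i)}=(K_i/S)(w_i'-\bar w^{(i)})$. So the left side is at most $K_i(6M|\bar w|+16M^2K_i/S)$ in absolute value. Apply the Cauchy–Schwarz inequality for the measure $K_i\,d\nu$, and use $\sum K_i^3/S^2\le\min(S,\kappa)$. This gives

$$\sum_i\big(Q'-Q'^{(i)}\big)^2\le C_M(Q'+V),\qquad V=\int_A\min(S,1)\,d\nu.$$

We have $EV\le2m$ and $0\le V-V^{(i)}\le1$. By concavity, $\sum(V-V^{(i)})\le V$. Thus (12), applied to $V$, gives $\|V\|_p\le C_pm$. Applied to $Q'$, it then gives $\|Q'-EQ'\|_p\le C_{p,M}\sqrt m$.

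*Step 3.* Let $Q=Q(w'+w'')$. We have

$$\big|\sqrt Q-\sqrt{Q'}\big|\le\sqrt{Q''},\qquad\big|\sqrt{EQ}-\sqrt{EQ'}\big|\le\sqrt{EQ''}.$$

Outside an event of probability $O(m^{-p})$, both $Q''$ and $|Q'-EQ'|$ are at most $C\eta m$. There, by (10) and (17), $|Q-\int_A\Phi(\lambda)\,d\nu|\le C\sqrt\eta\,m$, with $C$ depending only on $K$. A small $\eta$ gives (14).

**The whole remainder.** Take $A=D_n\cap\mathcal G$ and $m=Cm_n$, which is admissible by (4) and (5). Let $Y=\int_A(r-\Phi(\lambda))\,d\nu$. Then $|EY|\le\varepsilon m$ by (10), and $Y\ge-Cm$. Hence (14) gives $E|Y|=EY+2EY_-\le3\varepsilon m+o(m)$.

At every point, $Er\le nEK_1|\rho_1-v|^2\le nEJ_1$. So by (8),

$$\int_{\mathcal G^c}\big(Er+\Phi(\lambda)\big)d\nu\le Cn\beta=o(m_n). \tag{18}$$

Since $\varepsilon$ is arbitrary, we have proved the following.

**Theorem 1.** *Under **(f1)**, **(k1)**, **(k2)** and **(h)**, the remainder in (7) satisfies*

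$$E|R_n-B_n|=o\big(B_n+h^{q-2}\big).$$

## 4. Consistency

Keep the assumptions of Section 3. Let $A=D_n\cap\mathcal G$, $A'=D_n\setminus\mathcal G$ and

$$W_i=\int_AK_i(2v\cdot\rho_i-|v|^2)\,d\nu.$$

Using the decomposition (7) on $A$ only, we have

$$nh^2\big(\widehat I_n-I_{D_n}(f_n)\big)=\int_Ar\,d\nu+\sum_i(W_i-EW_i)+nh^2\big(I_{A'}(\widehat f_n)-I_{A'}(f_n)\big).$$

The first term is controlled by (14), (18) and (5). The last is $\widetilde o(m_n)$ by (6), (8) and (13), because $0\le\int_{A'}J_i\,d\nu\le I(K)$.

For the middle term put $y=\int_AK_1|v|^2d\nu\le1$. Then $|W_1|\le2\sqrt{I(K)y}+y\le C\sqrt y$. If $EW_1^2=O(h^q)$, Bernstein's inequality shows that the middle term is $\widetilde o(m_n)$. Thus, provided that $EW_1^2=O(h^q)$ for each fixed $\delta$,

$$\widehat I_n=I_{D_n}(f_n)+B_n+\widetilde o\big(B_n+h^{q-2}\big). \tag{19}$$

For $q=2$ the proviso always holds, since $Ey=h^2I_A(f_n)\le h^2I(f)$. Moreover $f_n\to f$ in $W^{1,1}$, so Fatou's lemma and (6) give $I_{D_n}(f_n)\to I(f)$. Finally, by Theorem 1 the nonnegative ratio in (3) has mean tending to 1. Its convergence in probability therefore implies convergence in mean. We arrive at the main result.

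**Theorem 2.** *Let $I(f)<\infty$, and let **(k1)**, **(k2)** with $q=2$ and **(h)** hold. Then*

$$\widehat I_n=I(f)+B_n+\widetilde o(1+B_n).$$

*The ratio $\widehat I_n/(I(f)+B_n)$ tends to 1 almost surely and in mean.*

Now consider densities of infinite information. Almost surely the empirical measures converge weakly to $f\,dx$. On that event so does $\widehat f_n\,dx$, for any bandwidths tending to zero, random or not. Suppose that $\widehat I_n$ is bounded along a subsequence. By Rellich's theorem, a further subsequence of $\sqrt{\widehat f_n}$ converges in $L^2_{\rm loc}$ to an element of $W^{1,2}$, and that element must be $\sqrt f$. Hence $\widehat I_n\to\infty$ almost surely when $I(f)=\infty$.

It remains to decide when $B_n\to0$ for every $f$. By (4), the condition $s_n^d=o(nh^{d+2})$ is sufficient. Suppose that it fails. Then for some $c>0$ we have $t_n:=(c\,nh^{d+2})^{1/d}\le s_n$ along a subsequence.

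If $t_n$ is bounded along this subsequence, (5) shows that $B_n\not\to0$ for every $f$. Otherwise, pass to a further subsequence on which $t_n\ge1$ and $\sum h_n^2<\infty$. Summing over it, put

$$f(x)=C\sum_nh_n^2\,t_n^{-d}\exp\{-|x|^2/(2t_n^2)\}.$$

By convexity $I(f)\le d$. On $[-t_n,t_n]^d\subset D_n$ we have $f\ge c'/(nh^d)$. So (4) shows that $B_n$ is bounded away from zero along the subsequence. Together with Theorem 2, this gives the next statement.

**Theorem 3.** *Let **(k1)**, **(k2)** with $q=2$ and **(h)** hold.*

*(i) If $I(f)<\infty$, then convergence of $\widehat I_n$ to $I(f)$ in probability, in mean and almost surely are each equivalent to*

$$\frac1{h^2}\int_{D_n}\min\Big\{f(x),\frac1{nh^d}\Big\}dx\longrightarrow0. \tag{20}$$

*If $I(f)=\infty$, then $\widehat I_n\to\infty$ almost surely.*

*(ii) The estimator is consistent for every density if and only if $s_n^d=o(nh^{d+2})$. Otherwise it is inconsistent for some scale mixture of normal densities with finite information.*

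**Occupied cells.** From now on $s_n=\infty$. Condition (20) can then be read off the sample. Let $N_n(h)$ be the number of cubes $h(k+[0,1)^d)$, $k\in\mathbb Z^d$, that contain an observation. Let $\bar f$ be the average of $f$ on each such cube. Since $1-(1-p)^n\asymp\min(1,np)$, we have

$$b_n:=\frac{EN_n(h)}{nh^2}\asymp\frac1{h^2}\int\min\Big\{\bar f,\frac1{nh^d}\Big\}dx.$$

Jensen's inequality gives $b_n\ge cB_n$. For an upper bound assume **(f1)**, and apply (8) to the indicator $\omega$ of $[-1,1]^d$. Then $\bar f\le\omega_h*f$. So $\bar f\le(2^d+1)f$ at the points regular for this weight, and the remaining points contribute $o(h^q)$ to the integral.

Deleting an observation lowers $N_n$ by 0 or 1, and these decrements add up to at most $N_n$. Thus (12) and (5) apply, and we obtain

$$\frac{N_n(h)}{nh^2}=b_n+\widetilde o\big(B_n+h^{q-2}\big),\qquad cB_n\le b_n\le CB_n+o(h^{q-2}). \tag{21}$$

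For $q=2$ this shows that (20) is equivalent to $N_n(h)/(nh^2)\to0$ almost surely.

Let $\widehat h_n$ be the largest minimizer of

$$h^2+\frac{N_n(h)}{nh^2}\quad\text{over}\quad\mathcal H_n=\{1,\tfrac12,\dots,\tfrac1n\}.$$

Denote by $\widetilde I_n$ the untruncated estimator with bandwidth $\widehat h_n$. For fixed $h$ and any $f$, the strong law gives $N_n(h)/n\to0$. Hence $\widehat h_n\to0$ and $N_n(\widehat h_n)/(n\widehat h_n^2)\to0$ almost surely.

Suppose that a relation $\xi_n(h_n)=\widetilde o(c_n(h_n))$ holds for every sequence $h_n\to0$. Then for each $\varepsilon>0$ there is $h_0>0$ such that

$$P\{|\xi_n(h)|>\varepsilon c_n(h)\}\le n^{-3}\quad\text{for }h\le h_0,\ n\ge1/h_0.$$

Indeed, otherwise the exceptional pairs $(n,h)$ could be embedded in a single sequence. A union bound over $\mathcal H_n$ and the Borel–Cantelli lemma now give

$$\xi_n(\widehat h_n)=o\big(c_n(\widehat h_n)\big)\quad\text{almost surely}. \tag{22}$$

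If $I(f)<\infty$, apply (22) first to (21), which gives $B_n(\widehat h_n)\to0$, and then to Theorem 2. The case $I(f)=\infty$ was treated above. We have proved the following.

**Theorem 4.** *Let **(k1)** and **(k2)** hold with $q=2$.*

*(i) If $I(f)<\infty$ and $h_n\to0$, then $I(\widehat f_n)$ is consistent if and only if $N_n(h_n)=o(nh_n^2)$ almost surely.*

*(ii) For every density $f$ on $\mathbb R^d$, $\widetilde I_n\to I(f)\in(0,\infty]$ almost surely.*

## 5. Order of Convergence and Central Limit Theorem

In this section $s_n=\infty$, $q\ge4$, and **(f2)** is added to the assumptions of Section 3. Let $g=\sqrt f$. On $\{f>0\}$ put

$$H=\frac{2\nabla^2g}{g}-\frac{\ell\ell^\top}2,\qquad\psi=|\ell|^2-\frac{2\Delta f}f.$$

Here $H$ is the Hessian of $\log f$. We have $f\in W^{2,1}$. The second derivatives of $f$ and $g$ vanish almost everywhere on $\{f=0\}$. The variables $H(X)$, $(\Delta f/f)(X)$ and $\psi(X)$ are square integrable. With $\Sigma$ the covariance matrix of $K$, set

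$$\gamma=E\operatorname{tr}\big(H(X)\Sigma H(X)\big),\qquad\sigma^2=\operatorname{Var}\psi(X).$$

**The linear term.** Let $X^*=X_1+hU$, where $U$ has density $K$ and is independent of $X_1$. Put $\ell_n=\nabla f_n/f_n$. Then

$$\ell_n(X^*)=E\big(\ell(X_1)\mid X^*\big),\qquad\frac{\Delta f_n}{f_n}(X^*)=E\Big(\frac{\Delta f}f(X_1)\Bigm|X^*\Big).$$

If $\theta(X_1)\in L^p$ with $p<\infty$, then $E(\theta(X_1)\mid X^*)\to\theta(X_1)$ in $L^p$. This is clear for bounded Lipschitz $\theta$ and extends by approximation. So, with $\psi_n=|\ell_n|^2-2\Delta f_n/f_n$, we have $\psi_n(X^*)\to\psi(X_1)$ in $L^2$.

Integration by parts gives $Z_1=E(\psi_n(X^*)\mid X_1)$. To justify it, replace $\ell_n$ by the bounded Lipschitz field $\nabla f_n/(f_n+\tau)$, and let $\tau\downarrow0$ by dominated convergence. Therefore

$$E\big(Z_1-\psi(X_1)\big)^2\longrightarrow0. \tag{23}$$

Now $h^2Z_1-W_1$ is the integral of $K_1(2v\cdot\rho_1-|v|^2)$ over $\mathcal G^c$. By the Cauchy–Schwarz inequality, (6) and (8),

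$$E(h^2Z_1-W_1)^2\le8I(K)h^2I_{\mathcal G^c}(f_n)+2h^4E|\ell_n(X^*)|^4=O(h^4).$$

Hence $EW_1^2=O(h^4)$, and (19) holds with $q=4$.

**The smoothing bias.** Let $\Pi_{h,x}$ be the projection of $L^2(K\,du;\mathbb R^d)$ onto the orthogonal complement of the functions $u\mapsto c\,g(x-hu)$, $c\in\mathbb R^d$. For any vector function $c(x)$,

$$I(f)-I(f_n)=E|\ell(X_1)-\ell_n(X^*)|^2=h^2\int\|\Pi_{h,x}\zeta_h(x,\cdot)\|^2dx,$$

where $\zeta_h(x,u)=h^{-1}\{2\nabla g(x-hu)-c(x)g(x-hu)\}$. Take $c=\ell$ on $\Omega_h=\{f>0,\ |\ell|\le1/h\}$, and $c=0$ elsewhere. By **(f2)** and **(k2)**,

$$g(x-hu)=g-hu\cdot\nabla g+h^2\epsilon_0,\qquad\nabla g(x-hu)=\nabla g-h\nabla^2g\,u+h\epsilon_1,$$

where, in $L^2(K\,du\,dx)$, the term $\epsilon_0$ converges and $\epsilon_1\to0$.

On $\Omega_h$ we have $\zeta_h=-gHu+2\epsilon_1-h\ell\epsilon_0$, and $h\ell\,\mathbf 1_{\Omega_h}\to0$ boundedly. Off $\Omega_h$ we have $|\zeta_h|\le g|\ell|^2+2|\nabla^2g\,u|+2|\epsilon_1|$. The first two summands are square integrable and vanish almost everywhere on $\{f=0\}$. Since $\Omega_h\uparrow\{f>0\}$, it follows that $\zeta_h\to-gHu$ in $L^2(K\,du\,dx)$.

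Projections are contractions, so $\zeta_h$ may be replaced by this limit. Every sequence $h\to0$ has a subsequence along which $g(x-h\,\cdot)\to g(x)$ in $L^2(K\,du)$ for almost all $x$. Where $g(x)>0$, the operator $\Pi_{h,x}$ then tends to subtraction of the $K$-mean. Dominated convergence gives

$$I(f)-I(f_n)=(\gamma+o(1))h^2. \tag{24}$$

Relations (19) and (24) give the expansion (25) below. Let $h_n^*$ minimize $h^2+B_n(h)$ over $\mathcal H_n$. Since $B_n(h)\to0$ for fixed $h$, we have $h_n^*\to0$. By (21) with $q=4$ and (22), the quantities $h^2+B_n(h)$ and $h^2+N_n(h)/(nh^2)$ are almost surely of the same order, both at $\widehat h_n$ and at $h_n^*$. Hence

$$\widehat h_n^2+B_n(\widehat h_n)=O\big(h_n^{*2}+B_n(h_n^*)\big).$$

Applying (22) to (25), we obtain the following.

**Theorem 5.** *Let **(f1)**, **(f2)**, **(k1)** and **(k2)** hold with $q=4$. For every sequence $h\to0$,*

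$$I(\widehat f_n)-I(f)=B_n-\gamma h^2+\widetilde o(B_n+h^2). \tag{25}$$

*With the data-driven bandwidth, almost surely,*

$$\widetilde I_n-I(f)=O\Big(\min_{h\in\mathcal H_n}\{h^2+B_n(h)\}\Big).$$

Return to (7). By (23), the linear term multiplied by $\sqrt n$ differs from $n^{-1/2}\sum(\psi(X_i)-E\psi(X))$ by a quantity tending to zero in $L^2$. If $nh^{2q-4}=O(1)$, Theorem 1 gives

$$\sqrt nR_n=\sqrt nB_n+o_P(1+\sqrt nB_n).$$

The classical central limit theorem, with a passage to subsequences for the last assertion, yields our final result.

**Theorem 6.** *Let **(f1)**, **(f2)**, **(k1)** and **(k2)** hold with some $q\ge4$, and let $nh^{2q-4}=O(1)$. If $\sqrt nB_n\to\mu<\infty$, then*

$$\sqrt n\,\{I(\widehat f_n)-I(f_n)\}\stackrel d\longrightarrow N(\mu,\sigma^2).$$

*If $\sqrt nB_n\to\infty$, the left side tends to $+\infty$ in probability. In particular, it converges to $N(0,\sigma^2)$ if and only if $\sqrt nB_n\to0$.*

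By (5), the last condition forces $nh^{2d+4}\to\infty$.

## 6. Examples

Let $d=1$ and $s_n=\infty$, and let $K$ satisfy **(k1)** and **(k2)** for all $q$. By (5), consistency requires $nh\to\infty$, which we assume. Here $B_n=(nh^3)^{-1}\int\Phi(nhf(x))\,dx$.

**The normal density.** For the standard normal density, (4) and $\Phi(\infty)=\int K'^2$ give

$$B_n\sim\frac{2\sqrt{2\log(nh)}}{nh^3}\int K'^2\,du.$$

So $I(\widehat f_n)$ is consistent if and only if $nh^3/\sqrt{\log n}\to\infty$. If $h=O(n^{-\varepsilon})$ for some $\varepsilon>0$, the limit $N(0,\sigma^2)$ in Theorem 6 holds if and only if $nh^6/\log n\to\infty$. The error of $\widetilde I_n$ is $O(n^{-2/5}(\log n)^{1/5})$ almost surely.

**Power tails.** Let $I(f)<\infty$ and $f(x)\sim c|x|^{-1-\alpha}$ as $|x|\to\infty$, where $\alpha>0$. Put $\theta=1/(1+\alpha)$. The substitution $x=(cnh)^\theta y$ and dominated convergence give

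$$B_n\sim2\theta\,\Gamma(1-\theta)\,\frac{(cnh)^\theta}{nh^3}\int_0^\infty a(t)\,b(t)^{\theta-1}dt.$$

Thus consistency is equivalent to $nh^{3+2/\alpha}\to\infty$.

For the standard Cauchy density, $I(f)=1/2$, and the threshold falls exactly at the usual bandwidth $h=\tau n^{-1/5}$. There the estimator converges to a wrong constant:

$$I(\widehat f_n)\longrightarrow\frac12+\tau^{-5/2}\int_0^\infty\frac{a(t)}{\sqrt{b(t)}}\,dt\quad\text{almost surely}.$$

These two examples show that, once the truncation is removed, the bandwidth condition $\log n/(nh^3)\to0$ of [3] guarantees neither consistency nor the central limit theorem.

**A signal in Gaussian noise.** Let $X=X'+\xi$, where $EX'^2<\infty$ and $\xi$ is an independent standard normal variable. Then $\ell(X)=-E(\xi\mid X)$ and $(f''/f)(X)=E(\xi^2-1\mid X)$, so **(f1)** and **(f2)** hold. Also

$$\int\min(f,\varepsilon)\,dx\le\inf_{t>0}\big(2t\varepsilon+t^{-2}EX^2\big)=O(\varepsilon^{2/3}).$$

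Hence $B_n(h)=O(n^{-2/3}h^{-8/3})$, and Theorem 5 gives $\widetilde I_n-I(f)=O(n^{-2/7})$ almost surely. Under the same assumption, the finite-sample bounds of [4, Theorems 5 and 6] are of order $(\log n)^{-1/2}$ for the truncated estimator, and no better than $n^{-1/18}$ for its clipped version.
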